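# Drift as Look-Ahead: LoSAC Is an Accelerated Method for Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated optimization (FedOpt), $N$ clients with different data train one model, and a random cohort of $S$ clients works in each round. Local steps make the clients drift away from the server's model, and this drift is normally treated as an error. We show that in LoSAC, a method of Chen et al. that has no momentum parameter, drift produces Nesterov acceleration. For arbitrarily heterogeneous convex clients, condition number $\kappa$ and $S\le N/5$, the unmodified recursion reaches accuracy $\varepsilon$ in $O((N/S+\sqrt{N\kappa/S}+\kappa/S)\log(1/\varepsilon))$ rounds. Changing the server step size gives $O((N/S+\sqrt\kappa+\kappa/S)\log(1/\varepsilon))$ rounds. This improves the best published bound for local training with client sampling by a factor of up to $\sqrt{N/S}$. The whole run costs $O(\log(1/\varepsilon))$ passes over the data and never computes a full local or global gradient. We also prove that the square-root term of the unmodified recursion is tight, and that its acceleration disappears when $S\ge 2N/3$.

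## 1 Introduction

FedOpt minimizes an average of losses held by many clients. Communication is expensive, so each client takes several local steps between messages. Clients are often unavailable, so each round uses a small random cohort.

Chen et al. [1] proposed LoSAC for this setting. Every client splits its data into $M$ blocks, stores one old gradient per block, and takes $T$ local steps along a global direction built from the stored gradients. In their experiments LoSAC needs fewer rounds than SCAFFOLD [2], and more memory tends to increase the advantage. Their theorem does not explain this. It gives a sublinear rate in the number of rounds, and it assumes bounded gradients, which no strongly convex function on $\mathbb R^d$ has.

A sharp analysis meets two difficulties. (1) *The search direction is strongly biased.* The recursion gives the stored gradients $NM/S$ times the weight that an unbiased estimator would give them. With one local step, the result is a noisy heavy-ball method, and heavy ball is not accelerated on smooth strongly convex functions [3]. (2) *There is no single query point.* The gradients of a round are taken along a segment that can be about $N/S$ server steps long. Treating that distance as an error loses any acceleration.

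We show that the second effect repairs the first. The clients drift along the momentum, and so they supply the look-ahead that separates Nesterov's method from heavy ball. Our contributions are the following.

- **Acceleration.** We prove an accelerated linear rate for the recursion of [1], with no assumption on heterogeneity. The proof uses a Lyapunov function that averages the objective along the drift, with weights inversely proportional to a shifted look-ahead distance.
- **A better bound for local training with client sampling.** With a different server step size, LoSAC needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds whenever $N/S\le\sqrt\kappa\le S$. This matches the lower bound for *full* participation [4]. For $N=\kappa$ and $S=\sqrt\kappa$, the factor $\kappa^{3/4}$ of [5, 6] becomes $\kappa^{1/2}$.
- **Lower bounds.** When a round touches a small fraction of each client's blocks, the unmodified recursion cannot beat $\sqrt{N\kappa/S}$ rounds, and it needs $\Omega(\kappa)$ rounds if $S\ge2N/3$.

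Section 2 discusses earlier work. Section 3 rewrites LoSAC as a momentum method, and Section 4 states the results. Section 5 compares them with the measurements in [1]. All proofs are in the appendices.

**Mathematical notations.** $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. A superscript $+$ marks the value after one round. Constants hidden in $O(\cdot)$ are absolute. In statements about one round, $\mathbb E$ is conditional on the state at its start.

## 2 Related Work

### 2.1 Stochastic Optimization

SAG [7] and SAGA [8] store one gradient per component. The authors of SAG already compared its averaging with momentum, and Morin and Giselsson [9] studied the biased estimators between the two methods. These analyses give non-accelerated rates.

Explicit momentum accelerates mini-batch variance reduction [10, 11, 12]. With clients as components, Katyusha [12] has a round bound at least as good as ours. However, it periodically needs the gradients of all $N$ clients at a common point, which a random cohort does not provide.

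Nesterov's method can be read as heavy ball with the gradient evaluated ahead of the iterate [13]. Arnold et al. [14] use such an extrapolation to offset staleness. Without it, Goujaud, Taylor and Dieuleveut [3] proved that every tuning of heavy ball either has rate no better than $1-O(1/\kappa)$ on quadratics or fails to converge on some smooth strongly convex function.

### 2.2 Federated Optimization (FedOpt)

SCAFFOLD [2] suppresses drift with control variates; see [15] for a recent analysis under Hessian similarity. Mime [16] and FedCM [17] apply a server momentum during local steps, also to reduce drift. ProxSkip [18] showed that local steps can accelerate communication under full participation. 5GCS [5] and TAMUNA [6] extended this to client sampling. To our knowledge, theirs is the best published round bound for local training in that setting. Their local steps use full client gradients, and their guarantees spend about $1+S\kappa/N$ passes over the data per constant factor of accuracy.

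**Table 1.** Round bounds under arbitrary heterogeneity, without logarithmic factors.

| Method | Rounds | One step uses | Random cohorts suffice |
|---|---|---|---|
| LoSAC, analysis of [1] | $O(1/\varepsilon)$ | one block | yes |
| SCAFFOLD [2] | $N/S+\kappa$ | all local data | yes |
| 5GCS, TAMUNA [5, 6] | $N/S+\sqrt{N\kappa/S}$ | all local data | yes |
| Katyusha [12], no local training | $N/S+\sqrt\kappa+\sqrt{N\kappa}/S$ | all local data | no |
| LoSAC, unmodified, $S\le N/5$ (this paper) | $N/S+\sqrt{N\kappa/S}+\kappa/S$ | one block | yes |
| LoSAC, tuned server step (this paper) | $N/S+\sqrt\kappa+\kappa/S$ | one block | yes |

Our proof borrows the inexact oracle of Devolder, Glineur and Nesterov [19] and the usual quadratic terms of Lyapunov functions for momentum methods [20].

## 3 LoSAC as a Momentum Method

The problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i=\frac1M\sum_{j=1}^Mf_{ij}.$$
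Client $i$ stores a vector $y_{ij}$ for each block $j$. The server stores $(x,\phi)$.

**Algorithm 1 (one round of LoSAC).**

1. The server draws a uniformly random set $\mathcal S$ of $S$ clients.
2. Each $i\in\mathcal S$ sets $(x_i,\phi_i)=(x,\phi)$. It then repeats the following $T$ times, with independent uniform $j\in[M]$:
$$\delta=\nabla f_{ij}(x_i)-y_{ij},\qquad x_i\leftarrow x_i-\eta(\phi_i/N+\delta),\qquad \phi_i\leftarrow\phi_i+\delta,\qquad y_{ij}\leftarrow y_{ij}+\delta.$$
3. The server sets $x^+=x+\frac\gamma N\sum_{i\in\mathcal S}(x_i-x)$ and $\phi^+=\phi+\frac NS\sum_{i\in\mathcal S}(\phi_i-\phi)$.

For $\gamma=1$ this is Algorithm 2 of [1], whose $g_{i,j}$ is our $\nabla f_{ij}$. We start from $\phi=0$ and $y_{ij}=0$.

The quantity $\phi-\frac NS\sum_{ij}y_{ij}$ is conserved, and it must vanish for the minimizer to be a fixed point. Let $\bar y_i$ be the mean of client $i$'s table and $\bar y$ the mean of all tables. Then $\phi/N=(NM/S)\bar y$. Although [1] describes $\phi/N$ as an estimate of $\nabla f$, the recursion makes it $NM/S$ times larger. Define
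$$v=-\gamma\eta TM\,\bar y,\qquad \ell=\frac N{\gamma S},\qquad m=\frac{NM}{ST}.$$
We call $v$ the velocity and $\ell$ the look-ahead length. One pass over the data takes $m$ rounds.

### 3.1 A Single Local Step

For $T=1$, Algorithm 1 is mini-batch SAG and can be written as
$$v^+=(1-1/m)v-(\eta/\ell)\nabla f(x)+\xi,\qquad x^+=x+v^+,\qquad \mathbb E\xi=0.$$

**Limitation of a single step.** Without the noise $\xi$, this is heavy ball. More memory increases the momentum, but by [3] no choice of momentum and step size accelerates that recursion on all smooth strongly convex functions.

### 3.2 Multiple Local Steps

For the analysis, let every client run its local loop, and let the server keep the results from $\mathcal S$. Write $x_{it}$ for client $i$'s iterate after $t$ steps. Inside an expectation, $i$ is uniform on $[N]$. Put
$$q=1-\frac1M,\qquad T'=\sum_{k=0}^{T-1}q^k,\qquad p=\frac{ST'}{NM},\qquad h=\frac{\eta TT'}{\ell},$$
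so that $h/p=\gamma\eta TM$. For $0\le t<T$, put
$$\rho_t=\frac{q^{T-1-t}}{T'},\qquad \tau_t=\frac{\ell t}T,\qquad \theta_t=\frac1T\Big(1+\frac1N\sum_{k=1}^{T-1-t}q^{-k}\Big).$$
The $\rho_t$ sum to one. Let $\theta=\sum_t\rho_t\theta_t$.

**Lemma 1.** *Let $G_t=\mathbb E\nabla f_i(x_{it})$ and $a_t=-pv-hG_t$. Then*
$$v^+=v+\sum_t\rho_ta_t+\xi,\qquad x^+=x+v+\sum_t\rho_t\theta_ta_t+\zeta,\tag{1}$$
*where $\mathbb E\xi=\mathbb E\zeta=0$. If $Y_{it}$ is the sum of client $i$'s first $t$ increments $\delta$, then*
$$x_{it}=x_t+e_{it},\qquad x_t:=x+\tau_tv,\qquad e_{it}:=-\eta\Big(Y_{it}+\frac1N\sum_{s<t}Y_{is}\Big).\tag{2}$$

The drift therefore has two parts. The part $e_{it}$ depends on the client and is an error. The part $\tau_tv$ is shared by all clients and is a look-ahead.

*Remark 1.* A client stores $M$ vectors, but sends only two per round. The momentum $1-p$ is set by the ratio of memory to local work.

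## 4 Theoretical Analysis

Throughout, $c$ is a sufficiently small absolute constant, which we have not optimized.

**Assumption 1.**

- **A1.** Each $f_{ij}$ is convex, bounded below and $L_b$-smooth. Each $f_i$ is $L$-smooth. The average $f$ is $L_g$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. Here $L_g\le L\le L_b$.
- **A2.** With $L_T=L+L_b/T$, the parameters satisfy $2\le T\le cM$, $\ \frac15\le\gamma\le\frac N{5S}$, and
$$0<\eta T^2\le c\,\min\Big\{\frac1{L_g},\ \frac T{L_T\sqrt m},\ \frac{\ell S}{L_Tm}\Big\}.\tag{3}$$

Write $\kappa_g=L_g/\mu$, $\kappa=L/\mu$ and $\kappa_T=L_T/\mu$. Since $q^T\ge1-T/M\ge\frac12$, Assumption A2 implies
$$\frac T2\le T'\le T,\quad \frac1{2m}\le p\le\frac1m\le c,\quad \rho_t\ge\frac1{2T},\quad \frac1T\le\theta_t\le\frac1T+\frac2N,\tag{4}$$
as well as $\ell\ge5$, $p\ell\le5c$ and $h\ell L_g\le c$.

### 4.1 Global Variance Reduction

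The gradients taken at local step $t$ define an affine function with slope $G_t$:
$$\psi_t(z)=\mathbb E\big[f_i(x_{it})+\langle\nabla f_i(x_{it}),z-x_{it}\rangle\big]\le f(z).$$
Let $D_t=f^*-\psi_t(x^*)$ and $D=\sum_t\rho_tD_t$. We measure the table in the same way. Let $d_{ij}$ be the gap at $x^*$ between $f_{ij}$ and its highest affine minorant of slope $y_{ij}$, and let $Q$ be the mean of all $d_{ij}$. Finally, set
$$\Delta=L\max_{t\le T}\mathbb E\|e_{it}\|^2,\qquad \mathcal N=\frac{\mathbb E\|\xi\|^2+\mathbb E\|\zeta\|^2}h.$$

**Lemma 2.** *Under Assumption 1, $\mathbb EQ^+=(1-p)Q+pD$ and $\Delta+\mathcal N=O(cp(D+Q))$. Moreover, for all $z$,*
$$0\le f(z)-\psi_t(z)\le\Delta+L_g\|z-x_t\|^2.\tag{5}$$

### 4.2 Convergence Result

Call $b_t=\theta+\tau_t-1$ the *lead* of step $t$. Heavy ball has lead $0$, and Nesterov's method has lead about $1$. The leads of LoSAC are spread over an interval, and the first ones can be negative.

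Let $A=200$ and $A'=A+\frac23$. We add one virtual index $t=-1$, with $\rho_{-1}=0$, $b_{-1}=-A$ and $x_{-1}=x+(1-\theta-A)v$. Let $\psi_{-1}$ be the tangent of $f$ at $x_{-1}$, with slope $G_{-1}$. Then (5) also holds for $t=-1$.

**Lemma 3.** *Under A2 there is a probability vector $(\sigma_t)_{t=-1}^{T-1}$ with*
$$\rho_t=\sigma_t\,\frac{b_t+A}{A'}\quad\text{for all }t.\tag{6}$$
*It satisfies $\sum_t\sigma_tb_t=\frac23$, $\ \sum_t\sigma_tb_t^2=O(\ell)$ and $\rho_t\le\ell\sigma_t$.*

Define $w_t=x_t-v$, $\ w=\sum_t\sigma_tw_t$, $\ \beta=1-\frac23p$, and
$$W=\sum_t\sigma_t\big(f(w_t)-f^*\big),\qquad u=\beta v+p(w-x^*),\qquad V=(1+\beta)W+\frac{\|v\|^2+\|u\|^2}{2h}.$$
Identity (6) serves two purposes. It places the gradient weights $\rho$ ahead of the function weights $\sigma$, so that convexity dissipates energy. It also makes the descent in $W$ point, up to a small error, along the gradient average that the algorithm uses.

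**Lemma 4 (one-round progress).** *Under Assumption 1,*
$$\mathbb EV^+\le V-p\Big(W+\frac{\|v\|^2}{2h}+\frac D2\Big)+O(\Delta+\mathcal N).$$

**Theorem 5.** *Let Assumption 1 hold, let $f_{\rm low}$ be the mean of the numbers $\inf f_{ij}$, and put*
$$\Lambda=6m+\frac2{\gamma\eta TM\mu}.$$
*After $R$ rounds,*
$$\mathbb Ef(x^R)-f^*\le\frac{2\Lambda}m\Big(1-\frac1\Lambda\Big)^R\big(f(x^0)-f_{\rm low}\big).$$
*For the largest step size allowed by (3),*
$$\Lambda=O\Big(m+\frac{\ell\kappa_g}m+\frac{\ell\kappa_T}{T\sqrt m}+\frac{\kappa_T}S\Big).\tag{7}$$

The first term of (7) is the time to refresh the table. The second decreases with memory, and the third decreases with the number of local steps. The last comes from sampling. Below, accuracy $\varepsilon$ is relative to $f(x^0)-f_{\rm low}$.

**Corollary 6.** *Assume A1 and $\frac15\le\gamma\le\frac N{5S}$. Let $R_*=N/S+\sqrt{\ell\kappa_g}+\kappa/S$. Suppose that*
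$$T\ge\max\{2,\ L_b/L,\ \ell\kappa R_*^{-3/2}\},\qquad M=\lceil R_*ST/(cN)\rceil,$$
*and take the largest $\eta$ in (3). Then accuracy $\varepsilon\le\frac12$ takes $O(R_*\log\frac1\varepsilon)$ rounds and $O(NM\log\frac1\varepsilon)$ block gradients in total. In particular:*

1. *For $\gamma=1$ and $S\le N/5$, the number of rounds is $O\big((N/S+\sqrt{N\kappa_g/S}+\kappa/S)\log\frac1\varepsilon\big)$.*
2. *For $\gamma=N/(5S)$ and any $S$, it is $O\big((N/S+\sqrt{\kappa_g}+\kappa/S)\log\frac1\varepsilon\big)$.*

If each client has enough samples to form $M$ blocks, the total work is $O(\log\frac1\varepsilon)$ passes over the data. The square roots involve only the condition number of the average loss, which can be much smaller than $\kappa$.

When the three smoothness constants are comparable, $T$ of order $(\ell\kappa)^{1/4}$ suffices. Even $T=2$ gives $\Lambda=O(N/S+(\ell\kappa)^{2/3}+\kappa/S)$ for a suitable $M$.

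For $\kappa\le NS$, part 1 matches the round bound of [5, 6], and part 2 is never worse. For $N/S\le\sqrt\kappa\le S$, part 2 gives $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds. Arjevani and Shamir [4] proved that algorithms obeying their span condition need this many rounds, even with full participation and unlimited local computation.

### 4.3 Limits of the Acceleration

Take $\gamma=1$ and $f_{ij}(x)=\lambda x^2/2$ on $\mathbb R$ for all $i,j$. The mean of $(x,v)$ then evolves by a $2\times2$ matrix $J(\lambda)$. Its spectral radius $\varrho(\lambda)$ is the worst asymptotic contraction factor of the mean, over initial states with $\phi=\frac NS\sum_{ij}y_{ij}$.

**Theorem 7.** *Let $\gamma=1$ and $2\le T\le\min\{N,cM\}$, and let $\kappa$ exceed an absolute constant. Let $\eta>0$ be any step size with $\varrho(\lambda)\le1$ for all $\lambda\in(0,L]$. Then*
$$\varrho(\mu)\ge1-O\big(\sqrt{S/(N\kappa)}\big).$$
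*If moreover $S\ge2N/3$, then $\varrho(\mu)\ge1-196/\kappa$.*

Thus, in this range of $T$, the square-root term in Corollary 6(1) cannot be improved. For $\kappa\le N^2$, the unmodified method needs order $\sqrt\kappa$ rounds with a fifth of the clients and at least order $\kappa$ with all of them. With a large cohort, the server moves almost as far as the clients do, so their gradients no longer lie ahead of it.

## 5 Numerical Evidence

We ran no new experiments. For a fixed small step size, Theorem 5 suggests a round count proportional to $1/(TM)$. Table 2 compares this with the ESR measurements in [1, Table 2], which use $N=100$, $S=10$ and one step size.

**Table 2.** Rounds $R$ to reach 85% accuracy, from [1], with $R\cdot T\cdot M$ in parentheses.

| | $T=2$ | $T=4$ | $T=6$ |
|---|---|---|---|
| $M=2$ | 1020 (4080) | 498 (3984) | 328 (3936) |
| $M=3$ | 696 (4176) | 341 (4092) | 243 (4374) |
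| $M=5$ | 445 (4450) | 206 (4120) | 180 (5400) |

The product is nearly constant. This is only suggestive, because those runs train a neural network and do not satisfy Assumption 1. The much shorter MNIST and HAR runs in [1] do not follow this law.

## 6 Conclusion

The gradient table of LoSAC acts as momentum, and its local steps turn that momentum into an accelerated method. This gives optimal communication for a range of cohort sizes, using only random cohorts and block gradients. The price is client memory. We have not determined whether the term $\kappa/S$ is needed when $\kappa>NS$, where the bounds of [5, 6] can be better. The exact participation threshold between $N/5$ and $2N/3$, and the proximal version of LoSAC, also remain open.

## A Useful Lemmas

**Lemma 8.** *If $\chi\ge0$ is $L'$-smooth on $\mathbb R^d$, then for all $z,z'$,*
$$\|\nabla\chi(z)\|^2\le2L'\chi(z),\qquad \chi(z')\le2\chi(z)+L'\|z'-z\|^2.$$

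*Proof.* We have $0\le\chi(z')\le\chi(z)+\langle\nabla\chi(z),z'-z\rangle+\frac{L'}2\|z'-z\|^2$. Taking $z'=z-\nabla\chi(z)/L'$ gives the first claim. The second follows from the first and Young's inequality. ∎

We apply this standard fact to a function minus an affine minorant.

**Proof of Lemma 1.** At local step $t$ we have $\phi_i=\phi+Y_{it}$, and $-\eta\phi/N=(\ell/T)v$. Summing the steps gives (2), which also holds for $t=T$ with $\tau_T=\ell$. The server update becomes
$$v^+=v-\frac h{T'}\cdot\frac1S\sum_{i\in\mathcal S}Y_{iT},\qquad x^+=x+v+\frac1\ell\cdot\frac1S\sum_{i\in\mathcal S}e_{iT}.\tag{8}$$

After $t$ steps, client $i$'s table has mean $\bar y_i+Y_{it}/M$. Its next increment is therefore
$$\delta_{it}=\nabla f_i(x_{it})-\bar y_i-Y_{it}/M+n_{it},$$
where the $n_{it}$ are martingale differences. Solving this recursion gives
$$Y_{it}=\sum_{s<t}q^{t-1-s}\big(\nabla f_i(x_{is})-\bar y_i+n_{is}\big).\tag{9}$$
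Hence $\mathbb EY_{it}=\sum_{s<t}q^{t-1-s}(G_s-\bar y)$. Since $h\bar y=-pv$, we have $-h(G_s-\bar y)=a_s$. Substituting in (2) and (8), with $\eta/\ell=h/(TT')$, gives (1). ∎

**Proof of Lemma 3.** For $t\ge0$ we have $b_t\ge b_t':=(5t+1)/T-1\in[-1,4]$. The uniform mean of $b'_t$ is $\frac{3(T-1)}{2T}\ge\frac34$. Both $\rho_t$ and $b_t'$ increase with $t$, so $\sum_t\rho_tb_t'\ge\frac34$. The identity
$$\frac1{A+b}=\frac1A-\frac b{A^2}+\frac{b^2}{A^2(A+b)}$$
now gives
$$\sum_{t\ge0}\frac{\rho_t}{A+b_t}\le\frac1A-\frac{3/4-16/199}{A^2}\le\frac1A-\frac{2/3}{A^2}\le\frac1{A'}.$$
We can thus set $\sigma_t=A'\rho_t/(A+b_t)$ for $t\ge0$ and give the remaining mass to $t=-1$. Then (6) holds for every $t$.

Summing (6) gives $\sum_t\sigma_tb_t=\frac23$. Since $b_t\le\ell+2$, we have $\rho_t\le\ell\sigma_t$. Finally, $\sum_t\sigma_t(b_t+A)^2=A'\sum_t\rho_t(b_t+A)=O(\ell)$, which gives $\sum_t\sigma_tb_t^2=O(\ell)$. ∎

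## B Proof of Lemma 2

**The oracle.** Smoothness of $f_i$ gives $f(x_t)-\psi_t(x_t)\le\frac L2\mathbb E\|e_{it}\|^2\le\Delta/2$. Lemma 8, applied to $f-\psi_t$, gives (5).

**The table.** Let $Q_t$ be the expected mean of a client's gaps $d_{ij}$ after $t$ local steps. A step replaces one uniformly chosen minorant by the tangent at $x_{it}$. Thus $Q_0=Q$ and $Q_{t+1}=qQ_t+D_t/M$, so
$$Q_T=(1-T'/M)Q+(T'/M)D.$$
A client participates with probability $S/N$, which gives $\mathbb EQ^+=(1-p)Q+pD$. By (4), $\sum_tD_t\le2TD$. Hence $Q_t\le Q+D$ for all $t$.

**The errors.** Apply Lemma 8 at $x^*$ to the tangents and to the stored minorants. The mean of client $i$'s stored minorants is a minorant of $f_i$ with slope $\bar y_i$. We obtain
$$\mathbb E\|\nabla f_i(x_{it})-\bar y_i\|^2\le4L(D_t+Q),\qquad \mathbb E\|n_{it}\|^2\le\mathbb E\|\delta_{it}\|^2\le4L_b(D_t+Q_t).$$
In (9), use Cauchy–Schwarz for the gradient terms and orthogonality for the $n_{is}$. This gives
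$$\mathbb E\|Y_{it}\|^2\le8LT^2(2D+Q)+8L_bT(3D+Q)\le24T^2L_T(D+Q).$$
By (2),
$$\mathbb E\|e_{it}\|^2\le24(\eta T^2)^2\Big(\frac1T+\frac1N\Big)^2L_T(D+Q).$$
Condition (3) gives $\eta T^2L_T/T\le c/\sqrt m$ and $\eta T^2L_T/N\le c/(\gamma m)\le5c/\sqrt m$. Since $L\le L_T$, it follows that $\Delta=O(c^2p(D+Q))$.

The local runs are independent, and $\mathcal S$ is sampled without replacement. So the variance of each cohort mean in (8) is at most $1/S$ times the second moment of one term. Using $\eta T^2/\ell\le2h$, we get $\mathcal N=O(hL_T(D+Q)/S)$. By (3), $hL_T/S\le c/m\le2cp$. ∎

## C Proof of Lemma 4

Define the vectors
$$g=\sum_t\rho_tG_t,\qquad \bar g=\sum_t\sigma_tG_t,\qquad \omega=\sum_{t\ge0}\rho_t(\theta_t-\theta)G_t,\qquad g'=g+p\omega,\qquad a=-pv-hg.$$
By (4), $g'=\sum_t\rho_t'G_t$ for a probability vector $\rho'$ with $\rho_t/2\le\rho_t'\le2\rho_t$.

We have $w_t=x+(b_t-\theta)v$ and $u=(1-p\theta)v+p(x-x^*)$. Therefore (1) gives
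$$\begin{aligned}v^+&=v+a+\xi,\\ u^+&=u-hg'+(1-p\theta)\xi+p\zeta,\\ w_t^+&=x_t+b_ta-h\omega+(b_t-\theta)\xi+\zeta.\end{aligned}\tag{10}$$
We will use three nonnegative quantities:
$$K=\sum_{s,t}\sigma_s\sigma_t\big(f(x_s)-\psi_t(x_s)\big),\qquad B=\sum_t\sigma_t\big(f(w_t)-\psi_t(w_t)\big),\qquad Z=K+h\|g\|^2+\frac ph\|v\|^2.$$
Since $x_t=w_t+v$,
$$\sum_t\sigma_t\psi_t(x_t)-f^*=W-B+\langle\bar g,v\rangle.\tag{11}$$

**Step 1: the look-ahead dissipates $K$.** Let $\bar x=\sum_t\sigma_tx_t=w+v$. Then $x_t-\bar x=(b_t-\frac23)v$. By (6), $\rho_t-\sigma_t=\sigma_t(b_t-\frac23)/A'$. Hence
$$A'\langle g-\bar g,v\rangle=\sum_t\sigma_t\langle G_t,x_t-\bar x\rangle=K-\sum_t\sigma_t\big(f(x_t)-\psi_t(x_t)\big)\ge K-\Delta.\tag{12}$$

**Step 2: $K$ controls the spread of the gradients.** Lemma 8 gives $\|G_t-\nabla f(x_s)\|^2\le2L_g(f(x_s)-\psi_t(x_s))$. A mean minimizes the mean squared distance, so $\sum_t\sigma_t\|G_t-\bar g\|^2\le2L_gK$. Since $\rho_t\le\ell\sigma_t$ and $h\ell L_g\le c$,
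$$h\sum_t\rho_t\|G_t-\bar g\|^2\le2cK.$$
The coefficients in $\omega$ sum to zero, and $p\le c$. Consequently
$$\sqrt h\,\|g-\bar g\|,\quad \sqrt h\,\|\omega\|,\quad \sqrt h\,\|g'-\bar g\|,\quad \frac{p\|v\|}{\sqrt h}\quad\text{are all }O(\sqrt{cZ}).\tag{13}$$
Also $\sqrt h\|g\|\le\sqrt Z$.

**Step 3: the function values.** Apply (5) at $z=w_t^+$, and use (10) and (11):
$$\mathbb EW^+\le W-B+\langle\bar g,v\rangle+\Big\langle\sum_t\sigma_tb_tG_t,\,a\Big\rangle-h\langle\bar g,\omega\rangle+\Delta+L_g\sum_t\sigma_t\mathbb E\|w_t^+-x_t\|^2.$$
By (6), $\sum_t\sigma_tb_tG_t=\frac23g+A(g-\bar g)$. By Lemma 3 and (13), the last term is $O(L_g\ell h(Z+\mathcal N))=O(c(Z+\mathcal N))$. Using (13) in the inner products gives
$$\mathbb EW^+\le W-B+\langle\bar g,v\rangle-\tfrac23h\|g\|^2+O(\sqrt c\,Z+\Delta+\mathcal N).\tag{14}$$

**Step 4: the velocity.** Expanding the square in (10) and using (13),
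$$\frac{\mathbb E\|v^+\|^2-\|v\|^2}{2h}\le-\frac ph\|v\|^2-\langle g,v\rangle+\frac h2\|g\|^2+O(\sqrt c\,Z+\mathcal N).\tag{15}$$

**Step 5: the distance to the solution.** Each $\psi_t$ is affine, so
$$\langle g',\bar x-x^*\rangle=\sum_{t\ge0}\rho_t'D_t+\sum_s\sigma_sf(x_s)-f^*-\sum_{s,t}\sigma_s\rho'_t\big(f(x_s)-\psi_t(x_s)\big).$$
The first sum is at least $D/2$, and the last is at most $2\ell K$. Using $f(x_s)\ge\psi_s(x_s)$, (11) and $w=\bar x-v$, we get
$$\langle g',w-x^*\rangle\ge\frac D2+W-B-2\ell K-\langle g'-\bar g,v\rangle.$$
Now $\langle g',u\rangle=\beta\langle g,v\rangle+\beta p\langle\omega,v\rangle+p\langle g',w-x^*\rangle$. By (13) and $p\ell\le5c$, the terms $p\langle\omega,v\rangle$, $p\langle g'-\bar g,v\rangle$ and $p\ell K$ are all $O(cZ)$. Expanding $\|u^+\|^2$ therefore gives
$$\frac{\mathbb E\|u^+\|^2-\|u\|^2}{2h}\le-\beta\langle g,v\rangle-p\Big(\frac D2+W-B\Big)+\frac h2\|g\|^2+O(\sqrt c\,Z+\mathcal N).\tag{16}$$

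**Step 6: the sum.** Add $1+\beta$ times (14) to (15) and (16). The inner products combine into $-(1+\beta)\langle g-\bar g,v\rangle$, which (12) bounds. The coefficient of $B$ is $p-1-\beta<0$. The coefficient of $h\|g\|^2$ is $1-\frac23(1+\beta)\le-\frac14$. Thus
$$\mathbb EV^+-V\le-\frac K{A'}-\frac h4\|g\|^2-\frac ph\|v\|^2-p\Big(W+\frac D2\Big)+O(\sqrt c\,Z+\Delta+\mathcal N).$$
For small enough $c$, half of the first three terms absorbs $O(\sqrt c\,Z)$. ∎

## D Proofs of Theorem 5 and Corollary 6

Let $\Phi=V+Q/4$. By Lemmas 2 and 4, for small enough $c$,
$$\mathbb E\Phi^+\le\Phi-p\Big(W+\frac{\|v\|^2}{2h}+\frac Q8\Big).$$
Jensen's inequality and strong convexity give $\frac\mu2\|w-x^*\|^2\le f(w)-f^*\le W$. Hence $\|u\|^2\le2\|v\|^2+4p^2W/\mu$, and
$$\Phi\le\Big(3+\frac{2p^2}{h\mu}\Big)\Big(W+\frac{\|v\|^2}{2h}+\frac Q8\Big).$$
Since $\frac3p+\frac{2p}{h\mu}\le\Lambda$, we conclude that $\mathbb E\Phi^+\le(1-1/\Lambda)\Phi$.

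Next, $\|x-w\|=|\theta-\frac23|\,\|v\|\le2\|v\|$. Lemma 8 gives
$$f(x)-f^*\le2W+4L_g\|v\|^2\le2\Phi.$$
Initially $v=0$ and $Q=f^*-f_{\rm low}$, so
$$\Phi^0\le\Big(2+\frac{p^2}{h\mu}\Big)\big(f(x^0)-f^*\big)+\frac Q4\le\frac\Lambda m\big(f(x^0)-f_{\rm low}\big).$$
This proves the convergence bound. Substituting (3) into $\gamma\eta TM=\eta T^2m/\ell$ gives (7).

In the corollary, $R_*\ge N/S$ implies $T\le cM$ and $m=\Theta(R_*)$. Also $\kappa_T\le2\kappa$. Each term of (7) is then $O(R_*)$, so $\Lambda/m=O(1)$. A round uses $ST=NM/m$ block gradients, which gives the stated total. ∎

## E Proof of Theorem 7

Here $\ell=N/S\ge1$. The bounds (4) still hold, because they use only $T\le cM$.

**The mean dynamics.** We have $G_t=\lambda(x+\tau_tv+\mathbb Ee_{it})$. By (2), (9) and induction, $G_t$ is linear in $(x,v)$, with coefficients that are polynomials in $\lambda$ of degree at most $t+1$. So (1) defines $J(\lambda)$, and $\operatorname{tr}J$ has degree at most $T$.

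Let $\alpha=\eta T\lambda\le\frac14$. Since $T\le N$, we have $|\mathbb Ee_{it}|\le2\eta T\max_s|G_s-\bar y|$. Also $\eta T|\bar y|=|v|/M$. Together these give $|\mathbb Ee_{it}|\le4\alpha(|x|+\ell|v|)+4|v|/M$, so
$$G_t=\lambda\big[(1+O(\alpha))\,x+(\tau_t+O(\alpha\ell+c))\,v\big].$$
Let $\bar\tau=\sum_t\rho_t\tau_t$. Since $\theta\le3/T$, we have $h\lambda\ell\theta\le3\alpha$. By (1), the entries of $J$ are
$$\begin{aligned}J_{11}&=1-h\lambda\theta(1+O(\alpha)),& J_{12}&=1-p\theta+O(\alpha),\\ J_{21}&=-h\lambda(1+O(\alpha)),& J_{22}&=1-p-h\lambda(\bar\tau+O(\alpha\ell+c)).\end{aligned}$$
Let $z_1,z_2$ be the eigenvalues. Then
$$\begin{aligned}U&:=(1-z_1)+(1-z_2)=p+h\lambda\big(\theta+\bar\tau+O(\alpha\ell+c)\big),\\ P&:=(1-z_1)(1-z_2)=h\lambda(1+O(\alpha)).\end{aligned}\tag{17}$$
Because $q^k=1+O(c)$ for $|k|\le T$,
$$\theta+\bar\tau=(1+O(c))\Big[\frac1T+\frac{T-1}{2T}\Big(\ell+\frac1N\Big)\Big].\tag{18}$$
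The bracket is at least $\ell/4$. Hence there is an absolute $\alpha_0>0$ such that, for $\alpha\le\alpha_0$,
$$U\ge p+\frac{h\lambda\ell}8\ge p+\frac{\eta T^2\lambda}{16},\qquad 0\le P\le2h\lambda.\tag{19}$$

**The first bound.** The hypothesis on $\eta$ gives $|\operatorname{tr}J|\le2$ on $[0,L]$, so $U\le4$ there. We claim that $\eta T^2L=O(1)$.

- Let $T>64/\alpha_0$. If $\eta T^2L>64$, some $\lambda\le L$ satisfies $64<\eta T^2\lambda\le\alpha_0T$. Then (19) gives $U>4$, a contradiction.
- Let $T\le64/\alpha_0$. Markov's polynomial inequality says that a polynomial of degree at most $T$, bounded by $2$ on $[0,L]$, has derivative at most $4T^2/L$ in absolute value there. Since $U(0)=p$, (19) gives $U'(0)\ge\eta T^2/16$. So $\eta L\le64$, and the claim follows because $T$ is bounded.

At $\lambda=\mu$ we therefore have $\alpha=O(1/\kappa)\le\alpha_0$, and $P\le2h\mu=O(1/(\ell\kappa))$. One eigenvalue lies within $\sqrt P$ of $1$, which proves the first bound.

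**The second bound.** If $S\ge2N/3$ and $N\ge2$, then $\ell+1/N\le11/6$. The bracket in (18) is then at most $23/24$. After decreasing $\alpha_0$ and $c$ if necessary, (17) gives
$$\det J=1-U+P\ge1-p+\frac{h\lambda}{48}\qquad\text{for }\alpha\le\alpha_0.$$
At $\lambda_1=49p/h$ we have $\alpha=49/M\le\alpha_0$, and so $\det J>1$. The hypothesis on $\eta$ forces $L<\lambda_1$. In particular, (19) applies at $\lambda=\mu$. Since $\max_k|1-z_k|\ge U/2$,
$$\min_k|1-z_k|\le\frac{2P}U\le\frac{4h\mu}p\le\frac{196}\kappa.\qquad∎$$
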